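# Regularization Is Not Universal for Linear Regression: Matching Bounds over All Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares over a convex class can miss the minimax rate, and the usual remedy is a regularizer. Does some regularizer, fixed before the inputs are seen, always suffice? This paper answers the question for norm-bounded linear prediction with Gaussian noise and an unknown input distribution. Let the weights lie in the unit ball of $\ell_p$, $p>2$, and the inputs in the dual ball. The minimax excess risk is $n^{-2/(p+2)}$, and the standard guarantee for regularized least squares is $n^{-1/p}$. We show that the best rate over all regularizers is, up to logarithms,
$$n^{-\beta},\qquad \beta=\frac{4(p-1)}{p(3p-2)},$$
which lies strictly between the two. The upper bound is attained by the penalty $\|w\|_p^p$ with a weight polynomially smaller than the standard one. The lower bound allows non-convex regularizers, oracle tuning, and oracle selection among $\exp(n^c)$ regularizers. A polynomial-time estimator that adapts to the inputs attains the minimax rate with no logarithmic loss. For a general infinite-dimensional input space of nontrivial type, regularization attains the minimax exponent if and only if the type index is 2.

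**Keywords:** Regularization, Empirical risk minimization, Minimax bounds, Linear prediction, Rademacher type

## 1 Introduction

Least squares can be suboptimal even when the model is convex and well specified [3, 6]. In the classical examples, it can be repaired by restricting the fit to a sieve or by adding a penalty. For online linear optimization there is a general theory of this kind: a suitable regularizer is nearly optimal for any pair of norms [19].

For regression, the general optimal procedures are of a different sort. They build nets or projections from the observed inputs [13, 14, 16]. This leaves two questions. Can the optimal rate always be reached by trading training error against a fixed regularizer? If not, what is the best rate that regularization can give?

The basic test case is linear prediction with $\|w\|_p\le1$ and $\|x\|_q\le1$, where $p>2$ and $1/p+1/q=1$. The norm-based analysis [9, 18] gives excess risk $n^{-1/p}$, while the entropy of the class permits $n^{-2/(p+2)}$ [16]. To our knowledge, no fixed regularizer was known to improve on the first rate, and none was known to be prevented from reaching the second.

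### 1.1 Contributions

Put
$$\beta=\frac{4}{p(q+2)}=\frac{4(p-1)}{p(3p-2)}.$$
For every $p>2$ we have $1/p<\beta<2/(p+2)$. The second inequality reduces to $(p-2)^2>0$.

**Theorem 1 (Upper bound).** Least squares with the penalty $n^{-p/(3p-2)}\|w\|_p^p$ has excess risk $\tilde O(n^{-\beta})$ under every input distribution.

**Theorem 2 (Lower bound).** Every regularizer has worst-case excess risk $\tilde\Omega(n^{-\beta})$, even when it is tuned by an oracle that knows the target. If the regularizer confines the estimate to the unit ball, the bound rises to $\tilde\Omega(n^{-1/p})$.

**Theorem 3 (Adapting to the inputs).** Principal component regression on rescaled features, followed by a projection, attains the minimax rate $\Theta(n^{-2/(p+2)})$.

Corollary 4 extends the separation to general normed spaces.

### 1.2 Practical implications

Inside the unit ball, no regularizer improves on the exponent of plain least squares. The improvement in Theorem 1 comes from allowing the estimate a polynomially larger norm than the target.

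A larger hyperparameter search does not close the remaining gap. Moreover, no minimax optimal algorithm for this problem can be described as minimizing the training error subject to a fixed implicit regularizer.

### 1.3 Techniques and novelty

The upper bound compares the estimator with its own fit to pure noise. To control that fit we start from the concentration argument of Kur, Putterman and Rakhlin [10]. We then iterate it, using uniform convexity to halve the relevant entropy in each round.

The lower bound is an exchange argument. A regularizer ranks predictors in the same order for every sample. We find two samples such that the solution for the second is ranked at least as well as the solution for the first, yet fits the first sample strictly better. One Gaussian rotation produces such a pair when the solutions fit little noise. A different rotation produces one when they fit much noise. The exponent $\beta$ is where the two cases meet.

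### 1.4 Paper organization

Section 2 gives the setup, Section 3 the results, and Section 4 an example. Sections 5–7 contain the proofs. Sections 8 and 9 discuss earlier work and limitations.

## 2 Preliminaries and Setup

### 2.1 Notation

Fix $p\in(2,\infty)$ and $q=p/(p-1)$. Let $B_p$ and $B_q$ be the corresponding unit balls of $\mathbb R^d$. An unmarked norm is Euclidean. For $v\in\mathbb R^n$, write $\|v\|_n^2=\|v\|^2/n$, with inner product $\langle\cdot,\cdot\rangle_n$.

The constants $c,C>0$ depend only on $p$ and may change between occurrences. Throughout, $n$ is larger than a constant depending only on $p$.

### 2.2 Statistical setup

An *instance* consists of a distribution $P$ on $B_q$ and a target $w^*\in B_p$. The sample $S$ consists of $n$ independent pairs
$$x_i\sim P,\qquad y_i=\langle w^*,x_i\rangle+\xi_i,$$
with $\xi_i\sim N(0,1)$ independent of $x_i$. Let $X$ be the matrix with rows $x_i$. The training loss and the excess risk are
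$$\widehat{\mathcal L}_S(w)=\|y-Xw\|_n^2,\qquad \mathcal E(w)=\mathbb E_{x\sim P}\langle w-w^*,x\rangle^2 .$$

### 2.3 Regularized estimators

A *regularizer* is any Borel function $\Psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. It may depend on $n,d,p$, but not on the sample or the instance. It is *confined* if it is infinite outside $B_p$.

**Definition.** The *path* of $\Psi$ on $S$ is the set of $w$ with $\Psi(w)<\infty$ for which no $w'$ satisfies both
$$\Psi(w')\le\Psi(w)\qquad\text{and}\qquad\widehat{\mathcal L}_S(w')<\widehat{\mathcal L}_S(w).$$

The path contains every minimizer of $\widehat{\mathcal L}_S+\lambda\Psi$ for every $\lambda>0$. It also contains every minimizer of $\widehat{\mathcal L}_S$ subject to $\Psi\le R$ for every $R$.

An *oracle-tuned estimator* based on $\Psi_1,\dots,\Psi_M$ is a measurable rule that sees $(S,P,w^*)$, chooses an index $j$, and returns a point on the path of $\Psi_j$.

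### 2.4 Standard tools

If $\epsilon_i$ are independent signs or standard Gaussians and $x_i\in B_q$, then
$$\mathbb E\Big\|\sum_{i\le m}\epsilon_ix_i\Big\|_q^q\le\sum_j\Big(\sum_ix_{ij}^2\Big)^{q/2}\le\sum_{i,j}|x_{ij}|^q\le m. \tag{1}$$

**Lemma 1.**

(i) For every $X$ with rows in $B_q$ and every $0<t<1$, the set $XB_p$ has a $t$-net in $\|\cdot\|_n$ whose log-cardinality is at most $Ct^{-p}\log(2/t)$.

(ii) With probability at least $1-1/n$, every $v\in\mathbb R^d$ satisfies
$$\mathbb E_{x\sim P}\langle v,x\rangle^2\le2\|Xv\|_n^2+C\|v\|_p^2\,n^{-2/p}\log^3n .$$

*Proof.* By (1), a set of $m$ points shattered with margin $\gamma$ satisfies $\gamma m\le m^{1/q}$. The fat-shattering dimension is therefore at most $\gamma^{-p}$, as observed by Gurvits [8]. By Mendelson and Vershynin [12, Theorem 1], a class bounded by 1 has an $L_2$ $t$-net of size at most $(2/t)^{C\,\mathrm{fat}(ct)}$. This proves (i).

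For a nonnegative, bounded and smooth loss, Srebro, Sridharan and Tewari [18, Theorem 1] give the following uniform bound. With probability $1-\delta$, the population loss is at most twice the empirical loss plus $C(\mathfrak R_n^2\log^3n+\log(1/\delta)/n)$, where $\mathfrak R_n$ is the worst-case Rademacher complexity. Apply this to the square loss with zero labels and $v\in B_p$. By (1), $\mathfrak R_n\le n^{-1/p}$. Homogeneity gives (ii). ∎

We also use Gaussian isoperimetry in the following form. If $Z$ is a standard Gaussian vector and $\mathbb P(Z\in E)\ge e^{-h}$, then
$$\mathbb P\big(\operatorname{dist}(Z,E)>\sqrt{2h}+t\big)\le\tfrac12e^{-t^2/2}\qquad(t\ge0). \tag{2}$$

## 3 Main Results

### 3.1 Upper bound

**Theorem 1.** Let $\lambda=n^{-p/(3p-2)}$, and let $\hat w$ minimize $\widehat{\mathcal L}_S(w)+\lambda\|w\|_p^p$ over $\mathbb R^d$. For every $d$ and every instance, with probability at least $1-3/n$,
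$$\mathcal E(\hat w)\le Cn^{-\beta}\log^3n .$$

### 3.2 Lower bound

**Theorem 2.** There is $c_0=c_0(p)>0$ such that the following holds for $d\ge n$ and $10\log n\le L\le n^{c_0}$. Let $\hat w$ be an oracle-tuned estimator based on any $M$ regularizers.

(a) For some instance,
$$\mathbb P\big(\mathcal E(\hat w)\le n^{-\beta}L^{-20}\big)\le Me^{-L/2}.$$

(b) If all the regularizers are confined, then for some instance,
$$\mathbb P\big(\mathcal E(\hat w)\le n^{-1/p}L^{-20}\big)\le Me^{-L/2}.$$

With $L=10\log n$, part (a) matches Theorem 1 up to logarithms. With $L$ a small power of $n$, a polynomial gap to the minimax rate remains for $M=\exp(n^c)$.

Part (b) is matched by least squares over $B_p$. That estimator satisfies $\|X(\hat w-w^*)\|_n^2\le4\|X^\top\xi\|_q/n$, so (1) and Lemma 1(ii) give the rate $n^{-1/p}$.

### 3.3 Adapting to the inputs

**Theorem 3.** There is an estimator, computed from one singular value decomposition and one least squares problem over $B_p$, such that for every $d$ and every instance
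$$\mathcal E(\hat w)\le Cn^{-2/(p+2)}$$
with probability at least $1-2/n$. If $d\ge n$, every estimator has $\mathcal E(\hat w)\ge cn^{-2/(p+2)}$ with probability at least $1/8$ on some instance.

Now let the inputs lie in the unit ball of an infinite-dimensional Banach space $V$, and let the target lie in the unit ball of $V^*$. Regularizers are functions on $V^*$, and may depend on $n$.

The *type index* $q(V)$ is the supremum of the $r\le2$ for which $V$ has Rademacher type $r$. A sequence of estimators *attains exponent* $\gamma$ if $\mathbb P(\mathcal E(\hat w)>n^{-\gamma})\to0$ uniformly over instances.

**Corollary 4.** Suppose $q=q(V)>1$, and let $p=q/(q-1)\in[2,\infty)$. The supremum of the attainable exponents is $2/(p+2)$. Estimators on the path of a regularizer reach this supremum if and only if $q=2$. If $q<2$, their exponent is at most $4/(p(q+2))$.

For example, the separation holds for inputs in $L_q$ and in the Schatten class $S_q$, for $1<q<2$.

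## 4 Worked Example: $p=4$

This section is for orientation and is not used in the proofs.

With the penalty $\lambda\|w\|_4^4$, the analysis in Section 5 produces two error terms. The fit to pure noise contributes about $(n\lambda)^{-1/2}$. The distortion of the signal contributes about $\lambda^{1/3}n^{-1/6}$.

The standard weight $\lambda=n^{-1/4}$ keeps $\|\hat w\|_4$ bounded, and the second term is then $n^{-1/4}$. The weight $\lambda=n^{-2/5}$ lets the norm grow to $n^{1/20}$ and balances the two terms at $n^{-3/10}$.

| Estimators allowed | Best rate, up to logarithms | Samples for excess risk $\varepsilon$ |
|---|---|---|
| Confined regularizers | $n^{-1/4}$ | $\varepsilon^{-4}$ |
| All regularizers | $n^{-3/10}$ | $\varepsilon^{-10/3}$ |
| All estimators | $n^{-1/3}$ | $\varepsilon^{-3}$ |

For large $p$, the three sample-complexity exponents are about $p$, $3p/4$ and $p/2$.

## 5 Proof of Theorem 1: Upper Bound

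Put $\theta=n^{-\beta/2}$ and $\rho=n^{1/p}\theta^q$. Direct substitution gives
$$\theta^{q+2}=n^{-2/p},\qquad n\lambda=\theta^{-p},\qquad\lambda\rho^{p-1}=n^{-1/p},\qquad\lambda\rho^{p-2}=\theta^2,\qquad\rho\ge1. \tag{3}$$

Condition on $X$. For $z\in\mathbb R^n$, let $W(z)$ be the unique minimizer of $\|z-Xw\|_n^2+\lambda\|w\|_p^p$, and let $U(z)=XW(z)$. Both maps are odd. With $\psi(a)=|a|^{p-2}a$ applied coordinatewise, the optimality condition is
$$\tfrac2nX^\top(z-U(z))=\lambda p\,\psi(W(z)). \tag{4}$$

### 5.1 Step 1: Stability

**Lemma 2.** For all $z,z'\in\mathbb R^n$,
$$\|U(z)-U(z')\|\le\|z-z'\|,\qquad\|W(z)-W(z')\|_p^p\le C\theta^p\|z-z'\|^2 .$$

*Proof.* Write $\Delta$ for the difference between values at $z$ and at $z'$. Subtract the two copies of (4) and pair the result with $\Delta W$. Since $(\psi(a)-\psi(b))(a-b)\ge2^{2-p}|a-b|^p$,
$$2\langle\Delta z-\Delta U,\Delta U\rangle_n\ge\lambda p\,2^{2-p}\|\Delta W\|_p^p .$$
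The left side is therefore nonnegative, which gives the first claim. It is also at most $\|\Delta z\|^2/(2n)$, which gives the second claim by (3). ∎

### 5.2 Step 2: The fit to pure noise

**Lemma 3.** With probability at least $1-1/n$, $\ \|U(\xi)\|_n^2\le C\theta^2\log^3n$.

*Proof.* Let $\mathsf A(r,h)$ be the statement that $U(\xi)$ lies in some fixed closed $\|\cdot\|_n$-ball of radius $r$ with probability at least $e^{-h}$. Set $\eta=C_1\theta(\log n)^{1/p}$, with $C_1$ a large constant.

Let $4\le h\le n$. By Lemma 2, all differences $U(z)-U(z')$ with $\|z-z'\|^2\le2h$ belong to $C\theta h^{1/p}\,XB_p$. By Lemma 1(i), this set is covered by balls of radius $\eta$ whose number is at most
$$\exp\big(C(\theta/\eta)^p\,h\log n\big)\le e^{h/4}. \tag{5}$$

Suppose $\mathsf A(r,h)$ holds, and let $E$ be the preimage of the ball under $U$. By (2), with probability at least $1/2$ there is $z'\in E$ with $\|\xi-z'\|^2\le2h$. On this event, (5) places $U(\xi)$ in one of at most $e^{h/4}$ fixed balls of radius $r+\eta$. One of these has probability at least $\frac12e^{-h/4}\ge e^{-h/2}$. Thus
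$$\mathsf A(r,h)\ \Longrightarrow\ \mathsf A(r+\eta,h/2).$$

Since $\mathbb P(\|\xi\|^2\le2n)\ge1/2$, the same argument with $z'=0$ gives $\mathsf A(\eta,n/2)$. Iterating, we obtain $\mathsf A(r,4)$ with $r\le C\eta\log n$.

Let $u$ be the center of the final ball. By (2) and the Lipschitz bound in Lemma 2, with probability at least $1-1/n$ both $U(\xi)$ and $U(-\xi)$ are within
$$r+\frac{\sqrt8+\sqrt{2\log n}}{\sqrt n}$$
of $u$. Because $U$ is odd, the same quantity bounds $\|U(\xi)\|_n$. Its square is at most $C\theta^2\log^3n$. ∎

### 5.3 Step 3: Adding the signal

Write $\hat w=W(y)$ and $w^0=W(\xi)$.

**Lemma 4.** With probability at least $1-1/n$,
$$\|\hat w\|_p+\|w^0\|_p\le C\rho,\qquad\|X(\hat w-w^*-w^0)\|_n^2\le C\theta^2 .$$

*Proof.* The function $\xi\mapsto\|X^\top\xi\|_q$ is $\sqrt n$-Lipschitz, and by (1) its mean is at most $n^{1/q}$. Since $q<2$, it is at most $2n^{1/q}$ with probability at least $1-1/n$. On this event, comparing the objective at $\hat w$ and at $w^*$ gives
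$$\lambda\|\hat w\|_p^p\le\lambda+4n^{-1/p}(\|\hat w\|_p+1).$$
By (3), $\|\hat w\|_p\le C\rho$. The same argument with target $0$ bounds $w^0$.

Let $v=\hat w-w^0$. By the mean value theorem, $\psi(\hat w_j)-\psi(w_j^0)=\gamma_jv_j$, where
$$0\le\gamma_j\le(p-1)\max(|\hat w_j|,|w^0_j|)^{p-2}.$$
The residuals at $y$ and at $\xi$ differ by $X(w^*-v)$. Subtract the two copies of (4) and pair with $w^*-v$:
$$2\|X(w^*-v)\|_n^2=\lambda p\sum_j\gamma_jv_j(w_j^*-v_j)\le\frac{\lambda p}4\sum_j\gamma_j(w^*_j)^2\le C\lambda\rho^{p-2}.$$
The last step is Hölder's inequality with exponents $p/(p-2)$ and $p/2$. Now use (3). ∎

### 5.4 Step 4: Conclusion

Lemmas 3 and 4 give $\|X(\hat w-w^*)\|_n^2\le C\theta^2\log^3n$. In Lemma 1(ii), the additional term is at most
$$C\rho^2n^{-2/p}\log^3n=C\theta^{2q}\log^3n\le C\theta^2\log^3n .$$
A union bound completes the proof. ∎

## 6 Proof of Theorem 2: Lower Bound

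The two parts are proved together. Take $\theta=n^{-\beta/2}$ in part (a), and $\theta=n^{-1/(2p)}$ in part (b). Set
$$\delta=\theta L^{-10},\quad N=\lfloor n/L^2\rfloor,\quad k=\lceil n\theta^2\rceil,\quad K=(\theta L^2)^{-q},\quad\alpha=kK/N,\quad\mu=16L^4\delta^2 .$$
If $c_0$ is small enough, then
$$N^{-1/p}\le\delta,\qquad n\delta^2\ge L^4,\qquad\min(N,\,k,\,K,\,n/k)\ge L^2,\qquad\alpha\le1,\qquad\mu\le\tfrac14. \tag{6}$$

An event is *overwhelming* if its probability is at least $1-e^{-cL^2}$. Since $L\ge10\log n$, this property is preserved under polynomially many intersections.

Only the first $N$ coordinates occur in the inputs below. Euclidean norms and inner products of predictors refer to those coordinates.

### 6.1 A random instance

Let $I=(\sigma,\tau,\ell)$ have independent components. The vectors $\sigma,\tau\in\mathbb R^N$ are standard Gaussian. The labels $\ell_1,\dots,\ell_N$ are independent, with $\mathbb P(\ell_j=b)=K/N$ for each $b=1,\dots,k$, and $\ell_j=0$ otherwise. Put $J_b=\{j:\ell_j=b\}$, and define
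$$w^*=\frac{\sigma}{LN^{1/p}},\qquad a_0=\frac{\sigma}{LN^{1/q}},\qquad a_b=\theta L\sum_{j\in J_b}\tau_je_j\quad(1\le b\le k).$$
The input distribution puts

- mass $1/(2N)$ on each coordinate vector $e_j$, $j\le N$;
- mass $\mu$ on $a_0$;
- mass $(1/2-\mu)/k$ on each $a_b$, $b\ge1$.

Call $I$ *valid* if
$$\|\sigma\|_\infty,\ \|\tau\|_\infty\le L/2,\qquad\|\sigma\|^2\ge N/2,\qquad|J_b|\le2K\quad(b\ge1).$$
Validity is overwhelming. For valid $I$, all inputs lie in $B_q$, and
$$\|w^*\|_p\le\tfrac12,\qquad\|w^*\|\le\tfrac12\sqrt N\delta,\qquad\frac1{2L^2}\le\langle w^*,a_0\rangle\le1. \tag{7}$$

To draw the sample, first draw the indices of its $n$ atoms, independently of $I$, and then draw the noises. We use the following notation.

- $n_j$ and $m_b$ count the occurrences of $e_j$ and $a_b$.
- $Z_j$ is the noise at the first occurrence of $e_j$.
- $r_j$ is the sum of the remaining noises at $e_j$.
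- $R_b$ is the sum of the noises at $a_b$.

The *background* consists of the atom indices and all noises other than $Z$. By (6), Chernoff bounds and Gaussian concentration, it is overwhelming that
$$\begin{gathered}1\le n_j\le\frac nN,\qquad1\le m_0\le2n\mu,\qquad\frac n{8k}\le m_b\le\frac nk\quad(b\ge1),\\ \|r\|^2\le2n,\qquad R_0^2\le L^2m_0,\qquad\sum_{b\ge1}R_b^2\le2n,\qquad\sum_{b\ge1}|R_b|\ge\tfrac15\sqrt{nk}.\end{gathered} \tag{8}$$

Fix such a background. The instance and the sample are now determined by $\omega=(I,Z)$, where $Z\sim N(0,I_N)$ is independent of $I$. Up to a term that does not depend on $w$,
$$n\widehat{\mathcal L}_\omega(w)=F_\omega(w)+H_I(w),$$
where
$$\begin{aligned}F_\omega(w)&=\sum_{j\le N}\big[n_jw_j^2-2(n_jw_j^*+r_j+Z_j)w_j\big],\\ H_I(w)&=\sum_{b=0}^k\big[m_bd_b^2-2R_bd_b\big],\qquad d_b=\langle w-w^*,a_b\rangle .\end{aligned}$$

### 6.2 Properties of accurate solutions

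Let $w_\omega$ be the output of the estimator. Call $\omega$ *good* if $I$ is valid, $\|Z\|_\infty\le L$, and $\mathcal E(w_\omega)\le\delta^2$.

**Lemma 5.** If $\omega$ is good, then
$$\|w_\omega\|\le2\sqrt N\delta,\qquad\langle\sigma,w_\omega\rangle\ge\frac{N^{1/q}}{4L},\qquad H_I(w_\omega)\ge-Cn\theta\delta .$$

*Proof.* Restricting the risk to each of the three groups of atoms gives
$$\|w_\omega-w^*\|^2\le2N\delta^2,\qquad|d_0|\le\frac1{4L^2},\qquad\sum_{b\ge1}d_b^2\le4k\delta^2 .$$
The first two claims follow from (7). By (8),
$$H_I(w_\omega)\ge-R_0^2/m_0-4\sqrt{2nk}\,\delta\ge-Cn\theta\delta .\qquad∎$$

Partition the good $\omega$ into *cells* according to three labels:

- the index of the chosen regularizer;
- the integer $\lfloor F_\omega(w_\omega)\rfloor$;
- the integer $\Gamma=\lfloor\langle Z,w_\omega\rangle\rfloor$, which measures how much noise is fitted.

By (8) and Lemma 5, both integers are at most $Cn$ in absolute value. There are therefore at most $CMn^2$ cells.

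### 6.3 The exchange lemma

We first record a bound on random block sums.

**Lemma 6.** For each fixed $g\in\mathbb R^N$, it is overwhelming that
$$\sum_{b=1}^k\Big(\sum_{j\in J_b}g_j-\frac KN\sum_{j\le N}g_j\Big)^2\le CL^4\|g\|^2 .$$

*Proof.* Put $u=\sqrt{K/N}\,\|g\|$. Call an entry large if $|g_j|>u$, and treat the small and large entries separately.

For the small entries, Bernstein's inequality bounds every centered block sum by $L^2u$, with overwhelming probability. Their contribution is at most $kL^4u^2=\alpha L^4\|g\|^2$.

There are at most $N/K$ large entries, so each block contains at most one in expectation. It is overwhelming that every block contains at most $L^2$ of them. By Cauchy–Schwarz, their uncentered block sums then contribute at most $L^2\|g\|^2$. Their centering term is at most $u$ in absolute value, and contributes at most $\alpha\|g\|^2$. ∎

**Lemma 7 (Exchange).** Let $E,E'$ be compact subsets of the same cell, each with probability at least $2e^{-L}$. Then there are $\omega\in E$ and $\omega'\in E'$ such that
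$$\widehat{\mathcal L}_\omega(w_{\omega'})<\widehat{\mathcal L}_\omega(w_\omega).$$

*Proof.* Let $\Gamma$ be the third label of the cell. Define the threshold
$$\Gamma_0=\frac{N}{L^2K}=N\theta^qL^{2q-2}\quad\text{in part (a)},\qquad\Gamma_0=LN^{1/q}\quad\text{in part (b)}.$$
In both parts $\Gamma_0\ge N\theta^2\ge6\sqrt n\,\delta$. In part (b), confinement gives $\Gamma\le\|Z\|_q\le\Gamma_0$.

**Step 1: Two couplings.** Draw $(I',Z')$ from the law of $\omega$, where $I'=(\sigma',\tau',\ell')$. Independently draw $\sigma$, $\ell$, and a standard Gaussian $\zeta\in\mathbb R^N$. Let $s_b\in\{\pm1\}$ be the sign of $R_b$.

*Case 1: $\Gamma\le\Gamma_0$.* Put $t=N^{1/q}/(16L\Gamma_0)$, and set
$$\tau=\zeta,\qquad Z=\sqrt{1-t^2}\,Z'+t\sigma'.$$
Here $t\le1$. Indeed, $t\le\theta^{1-q/2}$ in part (a), and $t=1/(16L^2)$ in part (b).

*Case 2: $\Gamma>\Gamma_0$.* Put $t=\Gamma_0/\Gamma$. For $j\in J_b$ with $b\ge1$, set
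$$\tau_j=s_btZ'_j+\sqrt{1-t^2}\,\zeta_j,\qquad Z_j=\sqrt{1-t^2}\,Z'_j-s_bt\zeta_j .$$
For $j\in J_0$, set $\tau_j=\zeta_j$ and $Z_j=Z'_j$.

Let $I=(\sigma,\tau,\ell)$. In both cases $(I,Z)$ has the law of $\omega$, and $I$ is independent of $I'$. In Case 2 this holds because, given $(I',\sigma,\ell)$, the pair $(\tau,Z)$ is an orthogonal transformation of $(\zeta,Z')$.

**Step 2: Moving into $E$ and $E'$.** Let $E_I=\{z:(I,z)\in E\}$. With probability at least $e^{-L}$ over $I$, this section has Gaussian measure at least $e^{-L}$. The same is true of $E'_{I'}$.

Let $\mathcal A$ be the event that both sections are this large and that
$$\operatorname{dist}(Z,E_I)\le L,\qquad\operatorname{dist}(Z',E'_{I'})\le L .$$
The independence of $I$ and $I'$, together with (2), gives
$$\mathbb P(\mathcal A)\ge e^{-2L}-e^{-L^2/4}.$$
In particular, $\mathcal A$ meets every overwhelming event.

Choose nearest points $\tilde Z\in E_I$ and $\tilde Z'\in E'_{I'}$ measurably, and put $\omega=(I,\tilde Z)$ and $\omega'=(I',\tilde Z')$. Let $w'=w_{\omega'}$, with $w'=0$ if $E'_{I'}$ is empty. Then $w'$ is a function of $(I',Z')$ alone, so it is independent of $(\sigma,\ell,\zeta)$. By Lemma 5,
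$$L\|w'\|\le2\sqrt n\,\delta. \tag{9}$$
On $\mathcal A$ we therefore have
$$|\langle Z',w'\rangle-\Gamma|\le1+2\sqrt n\,\delta\le\Gamma_0/2. \tag{10}$$

The two samples share their background. Writing $w^{*\prime}$ for the target of $I'$, we get
$$F_\omega(w')-F_{\omega'}(w')=-2\langle\tilde Z-\tilde Z',w'\rangle-2\sum_jn_j(w_j^*-w_j^{*\prime})w_j' .$$
On $\mathcal A$, (6)–(9) bound this by $-2\langle Z-Z',w'\rangle+Cn\delta^2$. Also $F_{\omega'}(w')\le F_\omega(w_\omega)+1$, since $\omega$ and $\omega'$ lie in the same cell. Using the last claim of Lemma 5, we obtain on $\mathcal A$
$$n\big[\widehat{\mathcal L}_\omega(w')-\widehat{\mathcal L}_\omega(w_\omega)\big]\le-2\langle Z-Z',w'\rangle+H_I(w')+Cn\theta\delta. \tag{11}$$

All remaining estimates hold on the intersection of $\mathcal A$ with an overwhelming event.

**Step 3: The loss of $w'$ on the atoms $a_b$.** Let $d_b=\langle w'-w^*,a_b\rangle$.

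Since $\sigma$ is independent of $w'$, we have $|\langle\sigma,w'\rangle|\le L\|w'\|$. Hence $|\langle w',a_0\rangle|\le1$ and $|d_0|\le2$. By (8), the $b=0$ term of $H_I(w')$ is at most $CnL^4\delta^2$.

Next, $\tau$ is independent of $(\sigma,\ell)$, and $\zeta$ is independent of $(w',\ell)$. So for every $b\ge1$,
$$\Big|\sum_{j\in J_b}\tau_jw_j^*\Big|\le L\|w^*_{J_b}\|,\qquad\Big|\sum_{j\in J_b}\zeta_jw'_j\Big|\le L\|w'_{J_b}\| .$$
By (7) and (9), these sums contribute a vector of norm at most $C\theta L\sqrt n\,\delta\le CL\sqrt k\,\delta$ to $(d_b)_{b\ge1}$.

In Case 1 there is no other contribution. In Case 2, $d_b$ also contains the term
$$\theta L\,s_bt\sum_{j\in J_b}g_j,\qquad g_j=Z'_jw'_j .$$
The vector $g$ is independent of $\ell$. Since $\|Z'\|_\infty\le L$ is overwhelming, (9) gives $\|g\|\le2\sqrt n\,\delta$. We apply Lemma 6 to $g$.

In both cases we conclude that, for $b\ge1$,
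$$d_b=s_bh+\epsilon_b,\qquad\|\epsilon\|\le CL^3\sqrt k\,\delta .$$
In Case 1, $h=0$. In Case 2, which occurs only in part (a), (10) gives
$$h=\theta L\,t\,\frac KN\langle Z',w'\rangle\in\Big[\frac{\theta}{2L},\frac{3\theta}{2L}\Big].$$

By (8),
$$\sum_{b\ge1}\big[m_bd_b^2-2R_bd_b\big]\le2nh^2+\frac{2n}k\|\epsilon\|^2-\frac25\sqrt{nk}\,h+2\sqrt{2n}\,\|\epsilon\| .$$
Substitute this into (11), using $n\theta\le\sqrt{nk}\le2n\theta$ and $\delta=\theta L^{-10}$. The result is
$$\widehat{\mathcal L}_\omega(w')-\widehat{\mathcal L}_\omega(w_\omega)\le-\frac2n\langle Z-Z',w'\rangle+2h^2-\frac25\theta h+\frac{C\theta^2}{L^7}. \tag{12}$$

**Step 4: Case 1.** We have $0\le1-\sqrt{1-t^2}\le t^2$. Lemma 5, applied to $\omega'$, and (10) give
$$\langle Z-Z',w'\rangle\ge\frac{tN^{1/q}}{4L}-2t^2\Gamma_0=\frac{N^{2/q}}{128L^2\Gamma_0}.$$
In part (a), $N^{2/q}\ge N^2n^{-2/p}=N^2\theta^{q+2}$ and $\Gamma_0\le NL^2\theta^q$. In part (b), $N^{1/q}\ge N\theta^2$. In either part, the right side is at least
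$$\frac{N\theta^2}{128L^4}\ge\frac{cn\theta^2}{L^6}.$$
Since $h=0$, the right side of (12) is negative.

**Step 5: Case 2.** Here
$$\langle Z'-Z,w'\rangle=\big(1-\sqrt{1-t^2}\big)\sum_{j\notin J_0}g_j+t\sum_{j\notin J_0}s_{\ell_j}\zeta_jw'_j .$$
By Hoeffding's inequality, the first sum is at most $\alpha\langle Z',w'\rangle+L\|g\|$. The second sum is at most $L\|w'\|$. Using (9), (10), $t^2\Gamma\le\Gamma_0$ and $\alpha\Gamma_0=k/L^2$, we get
$$\langle Z'-Z,w'\rangle\le\tfrac32\alpha\Gamma_0+4L\sqrt n\,\delta\le\frac{Cn\theta^2}{L^2}.$$
The right side of (12) is therefore at most $C\theta^2/L^2-\theta^2/(5L)$, which is negative. ∎

### 6.4 Assembly of the proof

Suppose a cell has probability greater than $8e^{-L}$. Let $\Psi$ be its regularizer, and let $v$ be a median of $\Psi(w_\omega)$ on the cell. By inner regularity, the cell has compact subsets
$$E\subseteq\{\Psi(w_\omega)\ge v\},\qquad E'\subseteq\{\Psi(w_\omega)\le v\},$$
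each with probability at least $2e^{-L}$. Lemma 7 gives $\omega\in E$ and $\omega'\in E'$ with
$$\Psi(w_{\omega'})\le\Psi(w_\omega),\qquad\widehat{\mathcal L}_\omega(w_{\omega'})<\widehat{\mathcal L}_\omega(w_\omega).$$
This contradicts the fact that $w_\omega$ lies on the path of $\Psi$.

Every cell thus has probability at most $8e^{-L}$. Summing over the cells and averaging over the background,
$$\mathbb P\big(I\text{ valid and }\mathcal E(\hat w)\le\delta^2\big)\le CMn^2e^{-L}+e^{-cL^2}\le\tfrac12Me^{-L/2}.$$
Since $I$ is valid with probability at least $1/2$, some valid instance satisfies the claimed bound. ∎

## 7 Proofs of Theorem 3 and Corollary 4

### 7.1 The estimator of Theorem 3

Put $\nu_j=\frac1n\sum_i|x_{ij}|^q$, so that $\sum_j\nu_j\le1$. Discard the columns with $\nu_j=0$, and let $Y_{ij}=x_{ij}\nu_j^{-1/q}$. Then
$$\sum_j\nu_j|Y_{ij}|^q\le1\quad\text{for each }i,\qquad\frac1n\sum_i|Y_{ij}|^q=1\quad\text{for each }j. \tag{13}$$
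Define $A:L_2(\nu)\to(\mathbb R^n,\|\cdot\|_n)$ by $(A\phi)_i=\sum_j\nu_jY_{ij}\phi_j$.

Let $k=\lceil n^{p/(p+2)}\rceil$, and let $\Pi$ project onto the top $k$ left singular vectors of $A$. The estimator is
$$\hat w\in\arg\min_{w\in B_p}\|Xw-\Pi y\|_n .$$

Split the kernel $Y$ at the level $T=k^{1/q}$. By (13), the entries with $|Y_{ij}|\le T$ form an operator with squared Hilbert–Schmidt norm at most $T^{2-q}$. By (13) and Schur's test, the remaining entries form an operator of norm at most $T^{1-q}$. Hence the $(k+1)$-st singular value of $A$ is at most
$$T^{1-q/2}k^{-1/2}+T^{1-q}=2k^{-1/p}.$$
This is a weak form of Russo's Hausdorff–Young inequality [17].

We have $Xw^*=A\phi$ with $\phi_j=w_j^*\nu_j^{-1/p}$, and $\|\phi\|_{L_2(\nu)}\le\|\phi\|_{L_p(\nu)}\le1$. Also $\|\Pi\xi\|^2\le2k$ with probability at least $1-1/n$. Projection onto the convex set $XB_p$ is nonexpansive, so on this event
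$$\|X(\hat w-w^*)\|_n^2\le\|\Pi y-Xw^*\|_n^2\le4k^{-2/p}+\frac{2k}n\le Cn^{-2/(p+2)} .$$
The additional term in Lemma 1(ii) is of lower order. This proves the upper bound.

The lower bound is the standard Assouad argument. Take $k=\lceil(4n)^{p/(p+2)}\rceil$. Let $P$ be uniform on $e_1,\dots,e_k$, and let $w^*$ be uniform on $\{\pm k^{-1/p}\}^k$.

For targets differing in one sign, the Kullback–Leibler divergence between the sample laws is $2nk^{-1-2/p}\le1/2$. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $1/4$. So with probability at least $1/8$, at least $k/8$ signs are wrong. On that event $\mathcal E(\hat w)\ge k^{-2/p}/8$. ∎

### 7.2 General normed spaces

**Lower bounds.** The Maurey–Pisier theorem [11] states that $V$ contains almost isometric copies of $\ell_{q(V)}^d$ for every $d$. Choose a linear map $J:\mathbb R^n\to V$ with $\frac12\|a\|_q\le\|Ja\|\le\|a\|_q$. By Hahn–Banach, every target with $\|w^*\|_p\le1/2$ equals $w\circ J$ for some $w$ in the unit ball of $V^*$.

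The Assouad argument, with the targets halved, shows that no exponent above $2/(p+2)$ is attainable.

If $q<2$, the instances of Section 6 also transfer to $V$, by (7). The proof of Theorem 2(a) uses a predictor $w$ only through $w\circ J$ and the number $\Psi(w)$. It therefore bounds the exponent of every regularized estimator by $4/(p(q+2))<2/(p+2)$.

**Upper bounds.** Fix $p'>p$. The space $V$ has the type conjugate to $p'$, so the proof of Lemma 1 applies with $p'$ in place of $p$.

Let $\eta=n^{-1/(p'+2)}$, and run least squares over an empirical $\eta$-net $\mathcal T$ of the unit ball. Then $\log|\mathcal T|=O(n\eta^2\log n)$. Let $u\in\mathcal T$ be a net point within $\eta$ of $w^*$. A Gaussian union bound gives, with probability at least $1-1/n$,
$$\|X(\hat w-w^*)\|_n^2\le\eta^2+2\|X(\hat w-u)\|_n\sqrt{2\log(n|\mathcal T|)/n}.$$
The empirical error is thus $O(\eta^2\log n)$, and by Lemma 1(ii) so is the excess risk. Letting $p'\downarrow p$ shows that every exponent below $2/(p+2)$ is attainable.

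Finally, let $q=2$. As noted after Theorem 2, least squares over the unit ball has rate $n^{-1/p'}$, now for every $p'>2$. It is a regularized estimator, and it attains every exponent below $1/2$. ∎

## 8 Related Work

### 8.1 Suboptimality of least squares

Birgé and Massart [3] showed that minimum contrast estimators can be suboptimal on large classes. Chatterjee [6] gave a convex counterexample in the Gaussian sequence model and asked for a general optimal estimator. Neykov [13] constructed one from local packings. Prasadan and Neykov [15] characterized when least squares is optimal in that model.

In the sequence model the metric of the loss is known in advance. Here it depends on the unknown input distribution, and one regularizer must serve all such metrics.

Rakhlin, Sridharan and Tsybakov [16] identified the rates $n^{-2/(p+2)}$ for well-specified regression and $n^{-1/p}$ for misspecified regression, under empirical entropy of order $\varepsilon^{-p}$. The exponent in Theorem 3 is therefore not new. Its estimator is an explicit relative of the projection methods in [14].

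### 8.2 Upper bounds for regularization

Norm-based guarantees for linear prediction are developed in [9, 18]. Kur, Putterman and Rakhlin [10] showed that the variance of convex least squares is bounded by the minimax rate of the class being fitted.

For the ball of radius $\rho$ that contains our estimator, that bound is too large by a polynomial factor. The iteration in Lemma 3 removes this factor.

### 8.3 Lower bounds for families of regularizers

Zhang, Wainwright and Jordan [21] proved slow rates in sparse regression for coordinate-separable penalties. Bellec [2] bounded the error of convex estimators from below through their response to pure noise and to large signals. Celentano and Montanari [5] proved gaps for convex penalties under Gaussian design in the proportional regime.

The closest conceptual precedent is Dauber, Feder, Koren and Livni [7]. They use Pareto optimality to rule out distribution-independent implicit regularizers for stochastic gradient descent in convex optimization. Sekhari, Sridharan and Kale [20] separate that algorithm from all regularized empirical risk minimizers, using specially constructed losses. In multiclass classification, Asilis et al. [1] obtain optimal learners from local regularizers that depend on the unlabeled sample.

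Theorem 2 concerns the square loss and a well-specified linear model. It places no structural condition on the regularizer, and its exponent is attained.

## 9 Discussion and Open Questions

### 9.1 Scope and limitations

The lower bound covers linear predictors in dimension $d\ge n$. It does not cover regularizers over nonlinear predictors. Nor does it cover penalties built from the observed inputs, beyond selection from a fixed list and tuning along the path.

The upper and lower bounds match up to powers of $\log n$, which we have not optimized. The proof of Lemma 7 uses the rotation invariance of Gaussian noise in an essential way.

### 9.2 Open questions

1. Is the best exponent for regularization different when the labels are binary?
2. Can a fixed convex regularizer over nonlinear predictors attain the minimax rate for every bounded convex class?
3. In a general Banach space, what determines the exact exponent of regularization? Corollary 4 bounds it through type, while the proof of Theorem 1 also uses uniform convexity and smoothness in the sense of [4].
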